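# Recovering One-hidden-layer ReLU Networks without Condition Numbers: A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the weights of a one-hidden-layer ReLU network with Gaussian inputs can be recovered when the $K$ teacher neurons may be linearly dependent, arbitrarily close, or more numerous than the dimension $d$. We prove that the normalized population loss of a student of any width is at least a constant times the cube of the Wasserstein distance between student and teacher neurons, divided by $K\min\{d,\log 2K\}^{3/2}$. The exponent and this factor are optimal for all $K,d\ge2$, up to an absolute constant. As a consequence, given $N$ samples with noise level $\nu$, empirical risk minimization recovers neurons of constant norm with average error $\widetilde O\big((\nu^2d/N)^{1/3}+Kd/N\big)$. Minimax lower bounds show that both terms are necessary.

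## 1 Introduction

The teacher network is a basic model for asking whether training finds the features that generated the data. In the version studied by Zhang et al. (2018), the inputs $x_1,\dots,x_N$ are i.i.d. $N(0,I_d)$ and

$$y_i=f_{W^*}(x_i)+\epsilon_i,\qquad f_W(x)=\sum_j\sigma(w_j^\top x).\tag{1.1}$$

Here $\sigma(t)=\max\{t,0\}$ and $W^*\in\mathbb R^{d\times K}$. The noises are i.i.d., centered, independent of the inputs, and have sub-Gaussian norm at most $\nu$. The weights are estimated by minimizing

$$\widehat{\mathcal L}_N(W)=\frac1{2N}\sum_{i=1}^N\big(f_W(x_i)-y_i\big)^2.\tag{1.2}$$

Zhang et al. (2018) showed that suitably initialized gradient descent reaches squared error $\widetilde O\big(\lambda^2\kappa^4K^5(\|W^*\|_F^2+\nu^2)d/N\big)$, where $\kappa$ and $\lambda$ are condition numbers of $W^*$. This guarantee rests on local strong convexity. It becomes void as two neurons approach each other, and it does not apply when $K>d$.

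We ask what remains recoverable when these condition numbers are infinite. Mixture models suggest that little does, since $K$ colliding Gaussian components can only be located at rate $N^{-1/(4K-2)}$. We show that for ReLU networks the exponent is $1/3$, however many neurons collide and in any dimension. Our contributions are as follows.

- We prove a global cubic growth inequality for the population loss. It needs no rank, separation or minimum-norm assumption, and it allows students of any width.
- We determine the best constant in this inequality up to an absolute factor. The extremal networks are built from error-correcting codes.
- We derive a recovery guarantee for (1.2) that holds for every teacher. For neurons of constant norm and $C\log d\le K\le d$, it is minimax optimal up to logarithmic factors at every sample size and noise level.

Section 2 reviews related work, and Section 3 defines the recovery error. Sections 4 and 5 contain the results and their proofs, and Section 6 concludes. Technical lemmas are proved in the appendix.

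**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For functions, $\|h\|^2=\mathbb E h(x)^2$ with $x\sim N(0,I_d)$, and $\|h\|_N^2=N^{-1}\sum_ih(x_i)^2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We use $\mathcal W_p$ for the Euclidean $p$-Wasserstein distance and $\mathrm{TV}$ for total variation distance. Throughout, $d\ge2$, $N\ge3$, and

$$\Lambda=\min\{d,\log 2K\}.$$

## 2 Related Work

A line of research recovers the weights of well-conditioned teachers (Zhong et al., 2017; Zhang et al., 2018). The closest result to ours is due to Zhou et al. (2021), who use the absolute value activation. They observed that splitting a neuron by an angle $\delta$ costs loss $\Theta(\delta^3)$. They also proved that each teacher neuron has a student neuron within angle $O(Kw_{\max}w_{\min}^{-5/3}\mathcal L^{1/3})$, where $\mathcal L$ is the population loss. Their statement assumes separated teacher neurons with norms in $[w_{\min},w_{\max}]$, and a loss below a threshold depending on the separation. We remove these assumptions, match all of the mass at once, and obtain the optimal dependence on $K$.

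Another line of research avoids condition numbers by aiming at prediction. Diakonikolas et al. (2026) and Zheng (2026) give polynomial-time learners for networks with positive output weights. Zheng's method also lists directions that cover all heavy neurons. Our question is complementary: we seek the exact relation between loss and parameter error, and the optimal statistical rate.

The function $f_W$ is the support function of a zonotope, so our inequality is also a stability estimate for the cosine transform. For general measures, Bourgain and Lindenstrauss (1988) and Hug and Schneider (2002) obtain Hölder exponents below $2/(d+4)$ in the $L^2$ error. When one measure has $K$ atoms, we obtain $2/3$ in every dimension. Vayer and Gribonval (2023) study more generally when kernel norms control Wasserstein distances. For rates in mixture models, see Heinrich and Kahn (2018).

Several of our tools are borrowed. The comparison of trace and Hilbert–Schmidt norms when only one operator has low rank appears in Coles et al. (2019). The second test operator in Lemma 5.2 is a regularized form of the MUSIC projection (Schmidt, 1986). Lemma 5.3 is the maximal coupling of Griffeath (1975) and Goldstein (1979). Lemma 5.4 uses the Gilbert–Varshamov argument and the classical link between dual distance and moments. Lemma 5.5 follows the sampling argument of Schapire et al. (1998); see also Srebro et al. (2010).

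## 3 Problem Setup

Fix $W^*\in\mathbb R^{d\times K}\setminus\{0\}$. For a matrix $W$ with $d$ rows and any number of columns, put

$$g=f_W-f_{W^*},\qquad \mathcal L(W)=\tfrac12\|g\|^2.$$

The function $f_W$ is unchanged by permuting neurons, splitting a neuron into parallel pieces, or negating a group of neurons whose sum is zero. We therefore compare networks through the following measure.

**Definition 3.1.** Let $B_W=\sum_j|w_j|$. The *neuron distribution* $\rho_W$ is the law of $\pm w_j/|w_j|$, where $j$ is drawn with probability $|w_j|/B_W$ and the sign is uniform. For $W=0$, we take the law of $\pm e_1$.

Write $B=B_{W^*}$ and $\xi=\rho_W-\rho_{W^*}$. If both networks have $K$ unit-norm neurons, Birkhoff's theorem shows that $\mathcal W_1(\rho_W,\rho_{W^*})$ is the average distance between corresponding neurons under the best signed permutation.

For a measure $\mu$, let $f_\mu(x)=\int\sigma(u^\top x)\,d\mu(u)$. Since $\sigma(t)=(|t|+t)/2$,

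$$g=Bf_\xi+(B_W-B)f_{\rho_W}+\tfrac12b^\top x,\qquad b=\sum_jw_j-\sum_jw_j^*.\tag{3.1}$$

The last term is odd, hence orthogonal to the other two. Moreover $\mathbb Eg=(B_W-B)/\sqrt{2\pi}$ and $\|f_{\rho_W}\|\le1/2$. Therefore

$$|B_W-B|\le\sqrt{2\pi}\,\|g\|,\qquad |b|\le2\|g\|,\qquad B\|f_\xi\|\le3\|g\|.\tag{3.2}$$

Thus the loss directly controls the total norm and the sum of the neurons. It remains to control $\rho_W$.

## 4 Main Theory

Our first theorem replaces local strong convexity.

**Theorem 4.1.** For every nonzero $W^*\in\mathbb R^{d\times K}$ and every $W$ of any width, there is a coupling $(u,v)$ of $\rho_W$ and $\rho_{W^*}$ such that, for all $t\in(0,1)$,

$$\mathbb P\big(|u-v|>D(t)\big)\le t,\qquad D(t)=C\Big(\frac{K\mathcal L(W)}{B^2t^2}\Big)^{1/3}\sqrt{\Lambda+\log(1/t)}.\tag{4.1}$$

Consequently, for each $1\le p<3/2$ there is $c_p>0$, depending only on $p$, such that

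$$\mathcal L(W)\ \ge\ \frac{c_pB^2}{K\Lambda^{3/2}}\,\mathcal W_p(\rho_W,\rho_{W^*})^3.\tag{4.2}$$

**Remark 4.2.** Taking $t=a/(2B)$ shows that a teacher neuron of norm $a$ has half of its mass matched within distance $C(K\mathcal L/a^2)^{1/3}\sqrt{\log(2KB/a)}$. No cubic bound holds for $p>3/2$: the teacher $e_1$ and the student $[e_1,te_2]$ have $\mathcal L\asymp t^2$ and $\mathcal W_p\asymp t^{1/p}$.

The next theorem shows that (4.2) is sharp, including the power of the logarithm.

**Theorem 4.3.** For all $K,d\ge2$, there are $W,W^*\in\mathbb R^{d\times K}$ with unit-norm columns and arbitrarily small positive loss such that

$$\mathcal L(W)\le\frac{CB^2}{K\Lambda^{3/2}}\,\mathcal W_1(\rho_W,\rho_{W^*})^3.$$

For unit-norm neurons, the coupling also controls the Frobenius error.

**Corollary 4.4.** If $W,W^*\in\mathbb R^{d\times K}$ have unit-norm columns, then some signed permutation matrix $P$ satisfies

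$$\|W-W^*P\|_F^3\le CK\log^{3/2}(2K)\,\mathcal L(W).$$

We now turn to finite samples. Let $\mathrm{opt}(W)=\max\{\widehat{\mathcal L}_N(W)-\widehat{\mathcal L}_N(W^*),0\}$, which vanishes at every minimizer of (1.2) over $\mathbb R^{d\times K}$.

**Theorem 4.5.** For every nonzero $W^*\in\mathbb R^{d\times K}$, with probability at least $1-CN^{-10}$, all $W\in\mathbb R^{d\times K}$ satisfy

$$\mathcal W_1(\rho_W,\rho_{W^*})\le C\sqrt\Lambda\,\bigg[\frac K{B^2}\Big(\frac{\nu^2Kd\log N}N+\mathrm{opt}(W)\Big)\bigg]^{1/3}+C\Lambda^{3/2}\frac{Kd\log^4N}N.$$

Let $\mathcal T$ be the set of $d\times K$ matrices whose column norms lie in $[1,2]$.

**Theorem 4.6.** Suppose the noise is $N(0,\nu^2)$ with $\nu\ge0$. For every estimator $\widehat\rho$, some $W^*\in\mathcal T$ satisfies $\mathbb P\big(\mathcal W_1(\widehat\rho,\rho_{W^*})\ge r\big)\ge1/4$, in each of the following cases:

(a) $K\ge2$ and $r=c\min\{(\nu^2d/N)^{1/3},\,K^{-1/(d-1)}\}$;

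(b) $C\log d\le K\le d$ and $r=c\min\{1,\,Kd/N\}/\log^{3/2}d$.

**Remark 4.7.** On $\mathcal T$ we have $B\asymp K$. For $C\log d\le K\le d$, Theorems 4.5 and 4.6 therefore identify the minimax error, up to logarithmic factors, as

$$\min\Big\{1,\ \Big(\frac{\nu^2d}N\Big)^{1/3}+\frac{Kd}N\Big\}.$$

The noise term does not involve $K$. Part (a) also shows that any $N^{-1/2}$ guarantee for the weights must have a constant that is unbounded over $\mathcal T$.

## 5 Proof of the Main Theory

For a finitely supported signed measure $\xi$, define

$$\mathcal E(\xi)=\iint|u-v|^3d\xi\,d\xi,\qquad G_s(\xi)=\iint e^{-|u-v|^2/(4s^2)}d\xi\,d\xi,\qquad T_j(\xi)=\int u^{\otimes j}d\xi.$$

### 5.1 The growth inequality

We use three lemmas. The first decomposes the loss over scales, the second treats a single scale, and the third joins the scales in one coupling.

**Lemma 5.1.** Suppose $T_0(\xi)=0$ and $T_1(\xi)=0$.

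(i) We have $\int_0^\infty s^2G_s(\xi)\,ds=\frac{\sqrt\pi}{12}\mathcal E(\xi)$.

(ii) If $\xi$ is supported on the unit sphere, then $\mathcal E(\xi)\asymp\sum_{j\ge2}j^{-5/2}|T_j(\xi)|^2$.

(iii) If in addition $\xi$ is symmetric under $u\mapsto-u$, then $\mathcal E(\xi)\asymp\|f_\xi\|^2$.

**Lemma 5.2.** Let $\rho,\rho^*$ be finitely supported probability measures on $\mathbb R^d$, and suppose the support $S$ of $\rho^*$ has at most $n$ points. For $s>0$, put $q=\sqrt{nG_s(\rho-\rho^*)}$. Then

(i) $\mathrm{TV}\big(\rho*N(0,s^2I),\ \rho^**N(0,s^2I)\big)\le q$;

(ii) $\rho\big\{u:\mathrm{dist}(u,S)>2s\sqrt{\log(2n/\tau)}\big\}\le2(q+\tau)$ for every $\tau\in(0,1)$.

**Lemma 5.3.** Let $0<s_0<s_1<\cdots$, and suppose that the total variation distances $q_\ell$ between $\rho*N(0,s_\ell^2I)$ and $\rho^**N(0,s_\ell^2I)$ tend to zero. Then one probability space carries $u\sim\rho$, $v\sim\rho^*$ and vectors $Z_\ell,Z'_\ell$, each marginally $N(0,I)$, such that

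$$\mathbb P(u+s_\ell Z_\ell\ne v+s_\ell Z'_\ell)\le q_\ell\quad\text{for all }\ell.$$

*Proof of Theorem 4.1.* Let $S$ be the support of $\rho_{W^*}$, let $n=2K$, and put $r_0=(n\mathcal E(\xi))^{1/3}$. Lemma 5.1(iii) and (3.2) give

$$r_0\le C\big(K\mathcal L(W)/B^2\big)^{1/3}.$$

If $r_0=0$, Lemmas 5.1(i) and 5.2(i) give $\rho_W=\rho_{W^*}$, so assume $r_0>0$.

Each interval $[2^\ell r_0,2^{\ell+1}r_0)$ has measure $\log2$ under $ds/s$. By Lemma 5.1(i), it contains a point $s_\ell$ with $s_\ell^3G_{s_\ell}(\xi)\le\mathcal E(\xi)$. Hence

$$\sqrt{nG_{s_\ell}(\xi)}\le2^{-3\ell/2},\qquad \ell=0,1,\dots$$

By Lemma 5.2(i), we may apply Lemma 5.3 to these scales. The resulting coupling does not depend on $t$.

Fix $t$, and take the least $\ell$ with $2^{-3\ell/2}\le t/8$. Then $s:=s_\ell\le16r_0t^{-2/3}$. Outside an event of probability $t/8$,

$$u-v=s(Z'_\ell-Z_\ell).\tag{5.1}$$

Each of $|Z_\ell|,|Z'_\ell|$ exceeds $\sqrt d+\sqrt{2\log(8/t)}$ with probability at most $t/8$. This proves (4.1) when $\Lambda=d$.

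When $\Lambda=\log2K$, we use the seminorm

$$|z|_S=\max_{a\ne a'\in S}\frac{z^\top(a-a')}{|a-a'|}.$$

It is at most the Euclidean norm, and equals it on differences of points of $S$. If $a$ is a nearest point of $S$ to $u$, then on the event (5.1),

$$|u-v|\le|u-a|+|a-v|_S\le2\,\mathrm{dist}(u,S)+s\big(|Z_\ell|_S+|Z'_\ell|_S\big).$$

Each seminorm on the right exceeds $\sqrt{2\log(8n^2/t)}$ with probability at most $t/8$. Lemma 5.2(ii) with $\tau=t/8$ gives $\mathrm{dist}(u,S)\le2s\sqrt{\log(16n/t)}$ outside an event of probability $t/2$. The exceptional probabilities sum to less than $t$, which proves (4.1).

By (4.1), $|u-v|$ is stochastically dominated by $D(U)$ with $U$ uniform on $(0,1)$. Since $t^{-2/3}\sqrt{1+\log(1/t)}$ belongs to $L^p(0,1)$ for $p<3/2$, we obtain (4.2). $\square$

*Proof of Corollary 4.4.* Lift the coupling to the indices of the two neurons. Both indices are uniform. By Birkhoff's theorem, their joint law is that of $(j,\pi(j))$, where $j$ is uniform and $\pi$ is an independent random permutation. Put $\Delta_j=\min_\pm|w_j\pm w^*_{\pi(j)}|$ and $t_0=1/(4K)$.

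By (4.1) and a union bound, $\max_j\Delta_j\le D(t_0)$ with probability at least $3/4$. Since $B=K$,

$$\mathbb E\sum_j\min\{\Delta_j,D(t_0)\}^2\le K\Big(t_0D(t_0)^2+\int_{t_0}^1D(t)^2dt\Big)\le C(K\mathcal L(W))^{2/3}\log2K.$$

By Markov's inequality, some $\pi$ in the first event has $\sum_j\Delta_j^2$ at most twice this bound. $\square$

### 5.2 Sharpness

**Lemma 5.4.** For every $m\ge1$, there are $k\le2^m$ and uniform measures $\alpha,\beta$ on two $k$-point multisets in the unit ball of $\mathbb R^m$ with the following properties: their means agree, their supports are at distance at least $c$, and $\mathcal E(\alpha-\beta)\le C/(km^{3/2})$.

For a unit vector $a$ and $z$ in the unit ball of $a^\perp$, define the unit vector

$$\Phi_a(z)=\sqrt{1-\delta^2|z|^2}\,a+\delta z.\tag{5.2}$$

*Proof of Theorem 4.3.* Apply Lemma 5.4 with $m=\min\{d-1,\lfloor\log_2K\rfloor\}\asymp\Lambda$. Let $J=\lfloor K/k\rfloor$, so that $K/2\le Jk\le K$. Fix pairwise nonparallel unit vectors $a_0,\dots,a_J$, and embed $\mathbb R^m$ isometrically in each $a_j^\perp$.

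For $1\le j\le J$, give the student the images under $\Phi_{a_j}$ of the points of $\alpha$, and give the teacher those of $\beta$. Put the remaining neurons of both networks at $a_0$. We let $\delta\to0$ with everything else fixed.

At least half of the mass of $\rho_W$ is at distance at least $c\delta$ from the support of $\rho_{W^*}$. Hence $\mathcal W_1\ge c\delta$, and the loss is positive by (4.2).

The measure $\xi$ consists of $2J$ clusters, each an image of $\frac k{2K}(\alpha-\beta)$. Within a cluster, distances are multiplied by $\delta(1+o(1))$. Between two clusters the kernel $|u-v|^3$ is smooth. As $\alpha-\beta$ annihilates affine functions, Taylor expansion in each variable shows that every cross term is $O(\delta^4)$. Thus

$$\mathcal E(\xi)=2J\Big(\frac k{2K}\Big)^2\delta^3\mathcal E(\alpha-\beta)+o(\delta^3)\le\frac{C\delta^3}{Km^{3/2}}.$$

Finally, $B_W=B$ and $|b|=O(\delta^2)$. By (3.1) and Lemma 5.1(iii), $\mathcal L(W)\le CB^2\mathcal E(\xi)+O(\delta^4)$, which gives the claim for small $\delta$. $\square$

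### 5.3 The recovery guarantee

Let $\mathcal A$ be the class of functions

$$a_{u,v}(x)=\frac{\sigma(u^\top x)-\sigma(v^\top x)}{\max\{|u-v|,1/N\}},\qquad |u|,|v|\le1.$$

This class is symmetric. It contains $0$, and it contains $\sigma(u^\top x)$ and $u^\top x/2$ for every unit vector $u$.

**Lemma 5.5.** Let $\eta=d\log^4N/N$. With probability at least $1-CN^{-10}$, every $h\in\mathrm{conv}\,\mathcal A$ satisfies $\|h\|^2\le C\|h\|_N^2+C\eta$.

*Proof of Theorem 4.5.* Write $\omega=\mathcal W_1(\rho_W,\rho_{W^*})\le2$. We may assume that $\omega\ge1/N$ and that $\eta$ is smaller than a suitable absolute constant, since otherwise the bound is trivial.

Condition on the inputs. By Sauer's lemma, the $K$ student neurons have at most $(eN/d)^{Kd}$ joint activation patterns. For each pattern, $(g(x_i))_{i\le N}$ lies in a fixed subspace of dimension at most $Kd+1$. Lemma B.1(i) and a union bound show that, with probability at least $1-N^{-10}$, all $W$ satisfy

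$$\frac1N\sum_i\epsilon_ig(x_i)\le C\nu\sqrt{\frac{Kd\log N}N}\,\|g\|_N.$$

Since $\widehat{\mathcal L}_N(W)-\widehat{\mathcal L}_N(W^*)=\frac12\|g\|_N^2-\frac1N\sum_i\epsilon_ig(x_i)$, we get

$$\|g\|_N^2\le C\nu^2Kd\log N/N+4\,\mathrm{opt}(W).\tag{5.3}$$

An optimal coupling shows that $f_\xi\in(\omega+1/N)\,\mathrm{conv}\,\mathcal A$. By (3.1) and (3.2), $g\in(2B\omega+5\|g\|)\,\mathrm{conv}\,\mathcal A$. Applying Lemma 5.5 and absorbing the term $C\eta\|g\|^2$ gives

$$\|g\|^2\le C\|g\|_N^2+C\eta B^2\omega^2.$$

Now (4.2) yields $\omega^3\le CK\Lambda^{3/2}\big(\|g\|_N^2/B^2+\eta\omega^2\big)$. Considering whichever term on the right is larger,

$$\omega\le C\sqrt\Lambda\,\big(K\|g\|_N^2/B^2\big)^{1/3}+CK\Lambda^{3/2}\eta.$$

Substituting (5.3) completes the proof. $\square$

### 5.4 The minimax lower bounds

*Proof of Theorem 4.6.* Take a maximal subset $\mathcal Z$ of the unit ball of $\mathbb R^{d-1}$ whose distinct elements satisfy $|z\pm z'|>2^{-9}$ for both signs. Comparing volumes shows that it has at least $2^{9(d-1)}/2\ge2^{4d}$ elements.

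In both parts we draw a teacher that depends on a uniform $z\in\mathcal Z^J$, with $J\ge K/8$. Any two teachers in the family will satisfy

$$\mathcal W_1\ge c\,\delta\,d_H(z,z')/K,\tag{5.4}$$

where $d_H$ is the Hamming distance. An estimate with error below $c\delta/32$ then determines $z$ up to Hamming distance $J/2$. By Lemma B.2, this has probability at most $1/2$ if the mutual information between $z$ and the data is at most $dJ/8$.

**Part (a).** We may assume $\nu>0$. Let $J=\lfloor K/2\rfloor$. A volume argument gives unit vectors $a_0,\dots,a_J$ with $|a_j\pm a_k|\ge\Delta:=cK^{-1/(d-1)}$ for $j\ne k$. Set

$$\delta=\min\{\Delta/8,\ c_0(\nu^2d/N)^{1/3}\},$$

with $c_0$ a small constant. Identify each $a_j^\perp$ with $\mathbb R^{d-1}$. The teacher has neurons $\Phi_{a_j}(\pm z_j)$ for $1\le j\le J$, together with $a_0$ if $K$ is odd. If $z_j\ne z'_j$, then $\Phi_{a_j}(z_j)$ is at distance at least $2^{-9}\delta$ from every atom of the other teacher. This gives (5.4).

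We use the identity

$$\sigma(p+q)+\sigma(p-q)=2\sigma(p)+\sigma(|q|-|p|).\tag{5.5}$$

With $\gamma=\sqrt{1-\delta^2|z_j|^2}$, the $j$-th pair of neurons differs from $2\sigma(a_j^\top x)$ by

$$\sigma\big(\delta|z_j^\top x|-\gamma|a_j^\top x|\big)-2(1-\gamma)\sigma(a_j^\top x).$$

Its squared norm is at most $C\delta^3$, because $a_j^\top x$ is independent of $z_j^\top x$ and has bounded density. The $z_j$ are independent, so variances add. The mutual information is therefore at most

$$\frac N{2\nu^2}\,\mathbb E_z\|f_{W^*}-\mathbb E_zf_{W^*}\|^2\le\frac{CNJ\delta^3}{\nu^2}\le\frac{dJ}8.$$

**Part (b).** An estimator can add noise itself, so it suffices to treat $\nu=0$ and randomized estimators. The idea is to let half of the neurons act as noise. The hypothesis $C\log d\le K\le d$ lets us assume that $d$ is large. Put

$$J=\lfloor K/4\rfloor,\quad d'=\lfloor d/2\rfloor,\quad \delta'=\frac{c_0\min\{1,Kd/N\}}{\log d},\quad \delta=\frac{\delta'}{4\sqrt{\log d}},\quad \zeta=d^{-5}.$$

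Note that $N\delta'\le c_0Kd/\log d\le d^2$.

Regard $\mathcal Z$ as a subset of $e_1^\perp$, and let $p_j=e_{j+1}+z_j/4$. Let $\theta_1,\dots,\theta_J$ be independent standard Gaussian vectors on the last $d'$ coordinates. The teacher consists of

$$e_1\pm\delta p_j\quad\text{and}\quad e_1\pm\delta'(e_{j+1}+\zeta\theta_j),\qquad 1\le j\le J,$$

and $K-4J$ copies of $e_1$.

Call the teacher admissible if $\zeta|\theta_j|\le1$ for all $j$. This has probability at least $0.99$, and admissible teachers lie in $\mathcal T$. If $z_j\ne z'_j$, the offset $\delta p_j$ is at distance at least $c\delta$ from every offset of the other teacher. The map $p\mapsto(e_1+p)/|e_1+p|$ is bi-Lipschitz on the unit ball of $e_1^\perp$, so admissible teachers satisfy (5.4).

Let $x'_i$ denote the last $d'$ coordinates of $x_i$, and define

$$I=\{i:|x_{i1}|\le\delta'\},\qquad h_z(x_i)=\sum_j\sigma\big(\delta|p_j^\top x_i|-|x_{i1}|\big),$$

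$$s_{ij}=\mathrm{sign}(x_{i,j+1})\,\mathbb 1\{\delta'|x_{i,j+1}|>|x_{i1}|\},\qquad r_i=s_i\otimes x'_i\in\mathbb R^{Jd'}.$$

We claim that, with probability at least $0.99$, all labels equal

$$\widetilde y_i=F(x_i)+\mathbb 1\{i\in I\}\,h_z(x_i)+\delta'\zeta\,r_i^\top\theta,\tag{5.6}$$

where $\theta=(\theta_1,\dots,\theta_J)$ and $F$ depends on neither $z$ nor $\theta$. By (5.5), this can fail only if one of two events occurs for some pair $(i,j)$.

- We have $\delta'<|x_{i1}|<\delta|p_j^\top x_i|$. Since $|p_j|\le5/4$, the expected number of such pairs is at most $NJ\delta\max_j\mathbb E\big[|p_j^\top x|;\,|p_j^\top x|>4\sqrt{\log d}\big]\le Cd^{-2}$.
- The perturbation by $\theta_j$ crosses a kink, which requires $\big||x_{i1}|-\delta'|x_{i,j+1}|\big|\le\delta'\zeta|\theta_j^\top x_i|$. The expected number of such pairs is at most $CNJ\delta'\zeta\sqrt d\le Cd^{-3/2}$.

This proves the claim.

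Next, let $V_i$ be the span of $\{r_k:k\ne i\}$. The expected number of nonzero $r_i$ is at most $CN\delta'\sqrt{\log d}$. For small $c_0$, Markov's inequality therefore gives $\max_i\dim V_i\le Jd'/2$ with probability at least $0.99$. Conditioning on $x_{i1}$ and the other samples, Lemma B.3 gives

$$\sum_i\mathbb P\big(i\in I,\ \dim V_i\le Jd'/2,\ \mathrm{dist}(r_i,V_i)<1\big)\le4N\delta'e^{-cJ}\le0.01,$$

where we used $K\ge C\log d$. Together with Markov's inequality and a Gaussian tail bound, this shows that with probability at least $0.95$ the inputs satisfy

$$|I|\le100N\delta',\qquad |x_i|\le d\ \text{ and }\ \mathrm{dist}(r_i,V_i)\ge1\ \text{ for all }i\in I.$$

Fix such inputs. If $I$ is empty, (5.6) carries no information about $z$. Otherwise, for every $a\in\mathbb R^N$,

$$\Big|\sum_ka_kr_k\Big|^2\ge\max_{i\in I}a_i^2\ge\frac1{|I|}\sum_{i\in I}a_i^2.$$

Hence the Gaussian term in (5.6) has the law of i.i.d. noise of variance $(\delta'\zeta)^2/|I|$ on $I$, plus an independent Gaussian vector. Also $|h_z(x_i)|\le\delta'd^2$ on $I$. Data processing and the Gaussian channel capacity bound show that the mutual information between $z$ and $\widetilde y$ is at most

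$$\tfrac12|I|\log\big(1+d^{14}|I|\big)\le CN\delta'\log d\le dJ/8,$$

for small $c_0$. Adding up the exceptional events, the probability that the teacher is admissible and the error is at least $c\delta/32$ is at least $1/2-0.07>1/4$. $\square$

## 6 Conclusions and Future Work

We showed that the population loss of a one-hidden-layer ReLU network controls its neurons through a cube-root law, with optimal factor $K\min\{d,\log2K\}^{3/2}$. This gives a recovery guarantee for every teacher, together with minimax lower bounds that match it up to logarithms in the ranges stated.

Theorem 4.5 applies to any iterate of any algorithm through its training loss, but it does not show that gradient descent attains a small training loss. Whether an efficient algorithm achieves the minimax rate remains open, as do the exact logarithmic factors in that rate.

## A Proofs of Technical Lemmas in Section 5

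### A.1 Proof of Lemma 5.1

For $a\ge0$, two integrations by parts give

$$\int_0^\infty(e^{-ta}-1+ta)\,t^{-5/2}dt=\tfrac{4\sqrt\pi}3a^{3/2}.$$

Take $a=|u-v|^2/4$, substitute $t=s^{-2}$, and integrate against $\xi\otimes\xi$. The functions $1$ and $|u-v|^2$ integrate to zero because $T_0=T_1=0$. This proves (i).

On the sphere, put $r=u^\top v$, so that $\iint r^jd\xi\,d\xi=|T_j|^2$. The power series of $|u-v|^3=2^{3/2}(1-r)^{3/2}$ converges absolutely on $[-1,1]$. For $j\ge2$, its $j$-th coefficient is

$$\frac{2^{3/2}\,\Gamma(j-3/2)}{\Gamma(-3/2)\,j!}\asymp j^{-5/2}.$$

This proves (ii).

For symmetric $\xi$, the odd moments vanish and $f_\xi(x)=\frac12\int|u^\top x|\,d\xi(u)$. We have

$$\mathbb E|u^\top x||v^\top x|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big).$$

The second derivative of the right side is $\frac2\pi(1-r^2)^{-1/2}$. Its coefficient of $r^{2j+2}$ is therefore

$$\frac2\pi\binom{2j}j\frac{4^{-j}}{(2j+1)(2j+2)}\asymp(2j+2)^{-5/2}.$$

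Comparing with (ii) proves (iii). $\square$

### A.2 Proof of Lemma 5.2

Let $\psi_u\in L^2(\mathbb R^d)$ be the square root of the density of $N(u,s^2I)$. Then $\langle\psi_u,\psi_v\rangle=e^{-|u-v|^2/(8s^2)}$. Put $\xi=\rho-\rho^*$, and consider the finite-rank self-adjoint operator

$$A=\int\psi_u\otimes\psi_u\,d\xi(u).$$

It has trace zero, and $\|A\|_{\mathrm{HS}}^2=G_s(\xi)$. Its quadratic form is nonnegative on the orthogonal complement of $\{\psi_v:v\in S\}$, so it has at most $n$ negative eigenvalues. By Cauchy–Schwarz, its positive and negative parts satisfy $\mathrm{tr}A_+=\mathrm{tr}A_-\le q$. Hence every operator $0\preceq H\preceq I$ satisfies

$$\Big|\int\langle\psi_u,H\psi_u\rangle\,d\xi(u)\Big|=|\mathrm{tr}(HA)|\le q.\tag{A.1}$$

Taking $H$ to be multiplication by the indicator of a Borel set proves (i).

For (ii), let $M=\sum_{v\in S}\psi_v\otimes\psi_v$, $H=\tau(M+\tau I)^{-1}$, and $h(u)=\langle\psi_u,H\psi_u\rangle\ge0$. For $v\in S$, the inequality $M\succeq\psi_v\otimes\psi_v$ gives $h(v)\le\tau/(1+\tau)$. By (A.1), $\int h\,d\rho\le q+\tau$.

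On the other hand, $H\succeq I-M/\tau$, so

$$h(u)\ge1-\frac n\tau\,e^{-\mathrm{dist}(u,S)^2/(4s^2)}.$$

This is at least $1/2$ on the set in (ii), and Markov's inequality completes the proof. $\square$

### A.3 Proof of Lemma 5.3

Let $P$ be the law of $(u,Y_0,Y_1,\dots)$, where $u\sim\rho$ and $Y_\ell$ is the position at time $s_\ell^2$ of a Brownian motion started at $u$. Define $P'$ in the same way from $\rho^*$. The tail $Y_{\ge\ell}$ is generated from $Y_\ell$ by the same kernel under both laws. Hence its two laws are at total variation distance $q_\ell$.

We construct residual measures $P_\ell,P'_\ell$, starting from $P_0=P$ and $P_0'=P'$, such that $P_\ell-P'_\ell$ and $P-P'$ have the same $Y_{\ge\ell}$-marginal. At step $\ell$, take the minimum of the $Y_{\ge\ell}$-marginals of $P_\ell$ and $P'_\ell$. Multiplying by its densities with respect to these marginals lifts it to submeasures of $P_\ell$ and $P'_\ell$. Glue these submeasures so that their tails $Y_{\ge\ell}$ coincide, and subtract them to obtain $P_{\ell+1},P'_{\ell+1}$.

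The subtracted pieces have equal tail marginals, so the required property persists. Each new residual has mass $q_\ell$. Since $q_\ell\to0$, the glued pieces sum to a coupling of $P$ and $P'$, and in it $\mathbb P(Y_\ell\ne Y'_\ell)\le q_\ell$. Set $Z_\ell=(Y_\ell-u)/s_\ell$ and $Z'_\ell=(Y'_\ell-v)/s_\ell$. $\square$

### A.4 Proof of Lemma 5.4

If $m$ is at most an absolute constant, take the multisets $\{e_1,-e_1\}$ and $\{0,0\}$.

Otherwise, let $r=\lfloor m/2\rfloor$ and $k=2^r$. Identify $\mathbb F_2^m$ with $\{\pm m^{-1/2}\}^m$, a subset of the unit sphere. Draw $M\in\mathbb F_2^{m\times r}$ and $b,b'\in\mathbb F_2^m$ independently and uniformly. Let $\alpha$ and $\beta$ be the laws of $Ma+b$ and $Ma+b'$ for uniform $a\in\mathbb F_2^r$. A Hamming ball of radius $m/20$ has at most $2^{0.3m}$ points. We check three properties.

First, with probability at least $1-2^{r+0.3m-m}$, no vector $Ma+b-b'$ has weight at most $m/20$. The two supports are then at Euclidean distance at least $2/\sqrt{20}$.

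Second, with probability at least $1-2^{0.3m-r}$, no nonzero $y$ of weight at most $m/20$ has $y^\top M=0$. Every nonconstant multilinear monomial of degree at most $m/20$ then has mean zero under both measures. Hence $T_j(\alpha-\beta)=0$ for $j\le m/20$.

Third, the $k$ points $Ma+b$ are uniform on the cube and pairwise independent. So $T_j(\alpha)$ has mean squared distance at most $1/k$ from the corresponding moment of the cube, and the same holds for $\beta$. Thus $\mathbb E|T_j(\alpha-\beta)|^2\le4/k$. With probability at least $1/2$,

$$\sum_{j>m/20}j^{-5/2}|T_j(\alpha-\beta)|^2\le\frac C{km^{3/2}}.$$

For large $m$ the three events intersect, and Lemma 5.1(ii) gives the claim. $\square$

### A.5 Proof of Lemma 5.5

Let $P$ be the Gaussian law and $P_N$ the empirical law of the inputs. We first reduce to a finite bounded class. Put $R=2\sqrt{\log N}$.

Rounding $u,v$ to an $N^{-2}$-net of the unit ball changes $a_{u,v}(x)$ by at most $4|x|/N$. With probability at least $1-N^{-10}$, we have $P_N|x|^2\le Cd$.

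Each rounded function is bounded by $|z^\top x|$ for some unit vector $z$. Clipping it to $[-R,R]$ therefore changes it by at most $e_z(x)=\sigma(|z^\top x|-R)$, and $\|e_z\|\le1/N$. The variable $\sqrt N\|e_z\|_N$ is a 1-Lipschitz function of a standard Gaussian vector. By Gaussian concentration and a union bound over the net, $\|e_z\|_N^2\le Cd\log N/N$ for all rounded functions, with probability at least $1-N^{-10}$.

Thus there is a deterministic class $\mathcal A_0$ of functions bounded by $1$, with $\log|\mathcal A_0|\le Cd\log N$, such that every element of $\mathrm{conv}\,\mathcal A$ is within $C\sqrt{d\log N/N}$ of $R\,\mathrm{conv}\,\mathcal A_0$ in $L^2(P+P_N)$. It suffices to prove

$$\|h\|^2\le C\|h\|_N^2+Cd\log^3N/N\quad\text{for all }h\in\mathrm{conv}\,\mathcal A_0.\tag{A.2}$$

Fix a dyadic $\tau\in[1/N,1]$, and let $m=\lceil8\tau^{-2}\log N\rceil$. Sample $m$ functions according to the convex coefficients of $h$. By Hoeffding's inequality and Fubini's theorem, some such average $\widetilde h$ satisfies $(P+P_N)(|h-\widetilde h|>\tau)\le1/N$.

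For a fixed set $E$, the Chernoff bound gives $P(E)\le2P_N(E)+8t/N$ with probability at least $1-e^{-t}$. Apply this to all sets $\{|\widetilde h|>2\tau\}$, of which there are at most $|\mathcal A_0|^m$, with $t=m\log|\mathcal A_0|+11\log N$. With probability at least $1-N^{-10}$, all $h$ and $\tau$ then satisfy

$$P(|h|>3\tau)\le2P_N(|h|>\tau)+\frac{Cd\log^2N}{\tau^2N}.$$

Multiply by $\tau^2$ and sum over the $O(\log N)$ values of $\tau$. Since $h^2\le C\sum_\tau\tau^2\mathbb 1\{|h|>3\tau\}+CN^{-2}$ and $\sum_\tau\tau^2\mathbb 1\{|h|>\tau\}\le2h^2$, we obtain (A.2). $\square$

## B Additional Lemmas

**Lemma B.1** (Rudelson and Vershynin, 2013). Let $X$ have independent centered coordinates of sub-Gaussian norm at most $1$.

(i) For an orthogonal projection $\Pi$ of rank $k$, $|\Pi X|^2\le C(k+t)$ with probability at least $1-e^{-t}$.

(ii) For every square matrix $A$,

$$\mathbb P\big(|X^\top AX-\mathbb EX^\top AX|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_{\mathrm{op}}\}\big).$$

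**Lemma B.2.** Let $z$ be uniform on $\mathcal Z^J$, where $\mathcal Z$ has at least $2^{4d}$ elements. If the mutual information between $z$ and an observation is at most $dJ/8$, then every estimate $\widehat z$ satisfies $\mathbb P(d_H(\widehat z,z)\le J/2)\le1/2$.

*Proof.* A Hamming ball of radius $J/2$ has probability $p\le2^J2^{-2dJ}\le2^{-3dJ/2}$. Fano's inequality for approximate recovery (Duchi and Wainwright, 2013) bounds the success probability by $(dJ/8+\log2)/\log(1/p)$, which is at most $1/2$. $\square$

**Lemma B.3.** Let $d'\ge J\ge5$. Let $s\in\{0,\pm1\}^J$ have independent symmetric coordinates with $\mathbb P(s_j\ne0)\ge0.3$, and let $x'\sim N(0,I_{d'})$ be independent of $s$. If $V$ is a fixed subspace of dimension at most $Jd'/2$, then $\mathbb P(\mathrm{dist}(s\otimes x',V)<1)\le4e^{-cJ}$.

*Proof.* Let $\Pi$ be the projection onto $V^\perp$. The quadratic form $s\mapsto\sum_l|\Pi(s\otimes e_l)|^2$ has trace at least $Jd'/2$ and operator norm at most $d'$. By Lemma B.1(ii), its value is at least $Jd'/10$ with probability at least $1-2e^{-cJ}$.

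Given such an $s$, the form $x'\mapsto|\Pi(s\otimes x')|^2$ has trace at least $Jd'/10$ and operator norm at most $J$. By Lemma B.1(ii) again, its value is at least $Jd'/20\ge1$ with probability at least $1-2e^{-cd'}$. $\square$

## References

- Bourgain, J. and Lindenstrauss, J. (1988). Projection bodies. *Geometric Aspects of Functional Analysis*.
- Coles, P., Cerezo, M. and Cincio, L. (2019). Strong bound between trace distance and Hilbert–Schmidt distance for low-rank states. *Phys. Rev. A*.
- Diakonikolas, I., Diakonikolas, J., Wang, P. and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- Duchi, J. and Wainwright, M. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
- Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete*.
- Griffeath, D. (1975). A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete*.
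- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*
- Hug, D. and Schneider, R. (2002). Stability results involving surface area measures of convex bodies. *Rend. Circ. Mat. Palermo Suppl.*
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*
- Schapire, R., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin. *Ann. Statist.*
- Schmidt, R. (1986). Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.*
- Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS*.
- Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*.
- Zhang, X., Yu, Y., Wang, L. and Gu, Q. (2018). Learning one-hidden-layer ReLU networks via gradient descent. arXiv preprint.
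- Zheng, Z. (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
- Zhong, K., Song, Z., Jain, P., Bartlett, P. and Dhillon, I. (2017). Recovery guarantees for one-hidden-layer neural networks. *ICML*.
- Zhou, M., Ge, R. and Jin, C. (2021). A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410.
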